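# Dynamic Panel Multinomial Logit Models with Several Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize all moment conditions that are free of the fixed effects in the dynamic multinomial logit model with $Q$ alternatives and any number $p$ of lags. With one lag, Dano, Honoré and Weidner (2026) showed that such conditions exist with three periods, however large $Q$ is. We show that this property is lost when a second lag is added. For $p\ge2$, $Q\ge3$ and generic covariates and parameters, there are no moment conditions when $T\le p(Q-1)$. The bound is nearly exact: two further periods always suffice if $Q\le5$, three if $Q\le15$, and $O(\sqrt Q/\log Q)$ in general, for every $p$. With two lags, the minimal length is exactly five for three alternatives and seven for four. For a linear specification, the moment conditions generically identify all the common parameters as soon as they exist.

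## 1 Introduction

In a short panel, persistent tastes cannot be estimated individual by individual. Inference on state dependence therefore relies on restrictions that hold whatever those tastes are. This paper studies such restrictions in the multinomial logit model with fixed effects, strictly exogenous covariates and several lagged outcomes. Our main contribution is to characterize them and to determine, up to a small additive term, how many periods they require.

The older way to remove fixed effects is to condition on a sufficient statistic. Chamberlain (1980) did this for the static multinomial logit, and Magnac (2000) for a dynamic model without covariates. Honoré and Kyriazidou (2000) allowed for both lags and covariates by matching the covariates across periods, at the cost of a slower rate of convergence when the covariates are continuous.

The other way is functional differencing (Bonhomme, 2012), which looks for functions of the data that have mean zero at every value of the fixed effects. For the binary logit, such functions were found by Kitazawa (2022) and Honoré and Weidner (2025), and counted by Kruiniger (2020) and Dobronyi, Gu, Kim and Russell (2021). Dano (2023) treated the binary model with $p$ lags, where $T=p+2$ periods suffice, and the multinomial model with one lag. The closest work is Dano, Honoré and Weidner (2026), henceforth DHW. Their main theorem constructs moment functions for the one-lag multinomial model by permuting outcomes over time, and it applies from $T=3$ for every $Q$. They leave richer forms of dependence open.

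We extend their theorem to an arbitrary lag order. Theorem 1 gives an explicit finite system of linear equations whose solutions are exactly the valid moment functions. Theorem 2 shows that, for $p\ge2$ and $Q\ge3$, nonzero solutions first appear just above $T=p(Q-1)$. In the five-product application of DHW, for example, a second lag raises the required number of periods from three to nine or ten. In particular, no construction for several lags can work at a panel length that is independent of $Q$.

Existence in sufficiently long panels also follows from counting polynomial coefficients, as in Dobronyi et al. (2021), Dano, Honoré and Weidner (2025) and the appendix of DHW. That argument cannot rule out moment conditions in shorter panels, and the number of periods it needs beyond $p(Q-1)$ grows without bound in $p$.

Our method is to examine the poles of the likelihood as a rational function of the exponentiated fixed effects. Dano (2023) uses poles and partial fractions for a scalar effect, and iterated residues are a standard tool for hyperplane arrangements (Brion and Vergne, 1999). The observation that drives our results is that each residue reveals $p$ consecutive outcomes. Since $Q-1$ residues can be taken in succession, they can reveal an entire history of length up to $p(Q-1)$, and then different histories cannot cancel each other.

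Section 2 sets out the model, and Section 3 contains the two theorems. Section 4 extends the existence result to other models. Section 5 turns to identification, and Section 6 concludes. Two longer proofs are in the appendix.

## 2 Multinomial logit model

Write $[Q]=\{1,\dots,Q\}$. For each unit we observe outcomes $Y=(Y_1,\dots,Y_T)\in[Q]^T$, an initial condition $Y^0=(Y_{1-p},\dots,Y_0)$, and strictly exogenous covariates $X=(X_1,\dots,X_T)$. Thus $T$ does not include the $p$ initial periods. The distribution of the fixed effects $A\in\mathbb R^Q$ given $(Y^0,X)$ is unrestricted, and

$$
P(Y_t=q\mid Y_{t-1},\dots,Y_{1-p},X,A)=\frac{\exp\big(z_t(q,Y_{t-1},\dots,Y_{t-p},X,\theta)+A_q\big)}{\sum_{r=1}^Q\exp\big(z_t(r,Y_{t-1},\dots,Y_{t-p},X,\theta)+A_r\big)}. \tag{1}
$$

Let $f(y\mid y^0,x,\theta,\alpha)$ be the implied probability of the history $y$ when $A=\alpha$.

The index functions $z_t$ are arbitrary in Theorems 1 and 2. The leading example is

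$$
z_t=\sum_{k=1}^p\gamma^{(k)}_{q,Y_{t-k}}+X_t'\beta_q, \tag{2}
$$

with one $Q\times Q$ matrix $\gamma^{(k)}$ for each lag. When the covariates are attributes of the alternatives, such as prices, (2) specializes to

$$
z_t=\sum_{k=1}^p\gamma^{(k)}_{q,Y_{t-k}}+X_{t,q}'\beta. \tag{3}
$$

## 3 Moment conditions free of fixed effects

### 3.1 Valid moment functions

Fix $(y^0,x,\theta)$. A function $m:[Q]^T\to\mathbb R$ is *valid* if

$$
\sum_y m(y)\,f(y\mid y^0,x,\theta,\alpha)=0\qquad\text{for all }\alpha\in\mathbb R^Q. \tag{4}
$$

The valid functions form a vector space $\mathcal M_T=\mathcal M_T(y^0,x,\theta)$. A valid function of the first $T$ outcomes remains valid in any longer panel.

We will repeatedly use the following *generic rank property*. The space $\mathcal M_T$ is the orthogonal complement of the vectors $f(\cdot\mid\alpha)$. If these depend analytically on a parameter in a Euclidean space, then a minor formed from finitely many of them vanishes either identically or on a null set. Hence $\dim\mathcal M_T$ takes its smallest value almost everywhere. The same holds for the subspace of functions with a prescribed support, and for the intersection of two such spaces.

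Let $\eta_q=e^{\alpha_q}$, and let

$$
N_t=\{t-p,\dots,t-1\}\cap\{1,\dots,T\}
$$

be the set of sample periods whose outcomes enter $z_t$. Define

$$
\pi_t(q,y)=e^{z_t(q,y_{t-1},\dots,y_{t-p},x,\theta)},\qquad
L_{t,y}(\eta)=\sum_{q=1}^Q\pi_t(q,y)\eta_q,\qquad
w(y)=\prod_{t=1}^T\pi_t(y_t,y).
$$

Then

$$
f(y\mid y^0,x,\theta,\alpha)=w(y)\prod_{t=1}^T\frac{\eta_{y_t}}{L_{t,y}(\eta)}. \tag{5}
$$

The linear form $L_{t,y}$ depends on $y$ only through $y_{N_t}$. We write $L_{t,c}$ whenever $c$ specifies those outcomes. The form for $t=1$ is common to all histories and is denoted by $L_1$.

The following condition excludes coincidences among the remaining forms, such as those produced by matched covariates.

**Assumption 1 (General position).** Consider the list consisting of the forms $L_{t,c}$, for $2\le t\le T$ and $c\in[Q]^{N_t}$, and the coordinates $\eta_1,\dots,\eta_Q$. Any collection of at most $Q-1$ forms $L_{t,c}$ from distinct periods, together with any one other entry of the list, is linearly independent.

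**Lemma 1.** *In specification (2), suppose that $\beta_1,\dots,\beta_Q$ are distinct, and that no two of the vectors $\big(\sum_k\gamma^{(k)}_{q,r_k}\big)_{q\in[Q]}$, indexed by $r\in[Q]^p$, differ by a constant vector. Then Assumption 1 holds for every $y^0$ and almost every $x$.*

**Proof of Lemma 1.** Order the collection so that the additional entry comes first, followed by the form from the same period if there is one. These one or two forms are independent at every $x$, by the condition on $\gamma$.

Add the other forms one at a time. Each belongs to a period $t$ not yet represented. Its predecessors number fewer than $Q$, so they have a common zero $v\ne0$ that does not depend on $x_t$. The value of the new form at $v$ is a nontrivial linear combination of the functions $e^{x_t'\beta_q}$. These functions are analytic and linearly independent, so the value is nonzero for almost every $x_t$. Fubini's theorem completes the proof. ∎

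The condition on $\gamma$ fails only on finitely many proper linear subspaces. This remains true if the matrices $\gamma^{(k)}$ are restricted to be diagonal, as in models of habit formation. In (3), the condition on the slopes is just $\beta\ne0$.

### 3.2 Residues

For a set of periods $S\subseteq\{2,\dots,T\}$ with $|S|\le Q-1$, let

$$
N(S)=\bigcup_{t\in S}N_t,\qquad e(S)=|N(S)|-|S|.
$$

We have $e(S)\ge0$, because $t-1\in N_t$. For $c\in[Q]^{N(S)}$, define the subspace

$$
V_{S,c}=\{\eta\in\mathbb R^Q: L_{t,c}(\eta)=0\text{ for all }t\in S\}.
$$

Under Assumption 1 it has dimension $Q-|S|$. Given $m$, define a rational function on $V_{S,c}$ by

$$
F_{S,c}(\eta)=\sum_{y:\ y_{N(S)}=c}m(y)\,w(y)\,
\frac{\prod_{t\in\{1,\dots,T\}\setminus N(S)}\eta_{y_t}}{\prod_{t\in\{2,\dots,T\}\setminus S}L_{t,y}(\eta)}. \tag{6}
$$

Assumption 1 ensures that no denominator vanishes identically on $V_{S,c}$. The function is homogeneous of degree

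$$
(T-|N(S)|)-(T-1-|S|)=1-e(S).
$$

By (5), $F_\emptyset$ equals $L_1$ times the left side of (4) on the positive orthant. Therefore $m$ is valid if and only if $F_\emptyset=0$ as a rational function.

The other functions in (6) are iterated residues of $F_\emptyset$, with monomial factors removed. Call $(S',c')$ a *successor* of $(S,c)$ if $S'=S\cup\{t\}$ for some $t\in\{2,\dots,T\}\setminus S$, and $c'$ extends $c$ to $N(S')$.

**Lemma 2.** *Let Assumption 1 hold and let $|S|\le Q-2$. Then $F_{S,c}$ is a polynomial on $V_{S,c}$ if and only if $F_{S',c'}=0$ for every successor $(S',c')$.*

**Proof of Lemma 2.** The linear factors in the denominators of (6) are the forms $L_{t,c'}$, one for each successor. Each occurs at most once in any summand. By Assumption 1, their restrictions to $V_{S,c}$ are nonzero and pairwise nonproportional. Let $D$ be their product. Then $G=DF_{S,c}$ is a polynomial on $V_{S,c}$, and $F_{S,c}$ is a polynomial if and only if every $L_{t,c'}$ divides $G$.

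The form $L_{t,c'}$ divides $G$ if and only if $G$ vanishes on the hyperplane $V_{S',c'}$ of $V_{S,c}$. On that hyperplane, the summands of $G$ with $y_{N(S')}\ne c'$ vanish. The remaining summands give

$$
G=\frac{D}{L_{t,c'}}\Big(\prod_{s\in N(S')\setminus N(S)}\eta_{c'_s}\Big)F_{S',c'}.
$$

Since $|S'|\le Q-1$, Assumption 1 implies that none of the linear factors multiplying $F_{S',c'}$ vanishes identically on $V_{S',c'}$. So $G$ vanishes there if and only if $F_{S',c'}=0$. ∎

### 3.3 Characterization of all moment conditions

A homogeneous polynomial of negative degree is zero. Lemma 2 therefore makes most of the conditions $F_{S,c}=0$ redundant, and those that remain can be checked at very few points. Let

$$
\nu(S)=\begin{cases}
Q-|S| & \text{if } e(S)=0 \text{ or } |S|=Q-1,\\
1 & \text{if } e(S)=1 \text{ and } |S|\le Q-2,\\
0 & \text{otherwise.}
\end{cases}
$$

In each $V_{S,c}$, choose $\nu(S)$ linearly independent *test points* at which the denominators in (6) are nonzero. For $|S|=Q-1$, one can take the vector of signed maximal minors of the matrix $[\pi_t(q,c)]_{t\in S,\,q\in[Q]}$. The total number of test points is

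$$
E(Q,p,T)=\sum_{\substack{S\subseteq\{2,\dots,T\}\\ |S|\le Q-1}}\nu(S)\,Q^{|N(S)|}. \tag{7}
$$

**Theorem 1.** *Let $Q\ge2$, $p\ge1$ and $T\ge1$.*

*(i) Under Assumption 1, $m$ is valid if and only if*

$$
F_{S,c}(v)=0\qquad\text{for every }(S,c)\text{ and every test point }v\text{ of }V_{S,c}. \tag{8}
$$

*In that case every $F_{S,c}$ vanishes identically.*

*(ii) At every $(y^0,x,\theta)$, whether or not Assumption 1 holds, $\dim\mathcal M_T\ge Q^T-E(Q,p,T)$.*

**Proof of Theorem 1.** If $m$ is valid, then $F_\emptyset=0$. Lemma 2 and induction on $|S|$ show that every $F_{S,c}$ is zero, which gives (8).

Conversely, assume (8). We show that $F_{S,c}=0$ by downward induction on $|S|$. If $|S|=Q-1$, then $V_{S,c}$ is a line, and the claim follows from (8) and homogeneity. If $|S|\le Q-2$, the functions of all successors vanish by the induction hypothesis. By Lemma 2, $F_{S,c}$ is then a homogeneous polynomial of degree $1-e(S)$. For $e(S)\ge2$ it is zero. For $e(S)=1$ it is a constant that vanishes at the test point. For $e(S)=0$ it is a linear form that vanishes on a basis of $V_{S,c}$. Taking $S=\emptyset$ proves (i).

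For (ii), regard the numbers $\log\pi_t(q,c)$ as free parameters. Assumption 1 then holds almost everywhere, because each collection in it contains at most $Q$ forms, all but at most one of which have free coefficients. Where it holds, $\mathcal M_T$ is defined by $E(Q,p,T)$ linear equations. By the generic rank property, the smallest value of $\dim\mathcal M_T$ is at least $Q^T-E(Q,p,T)$. ∎

Write (8) as $Cm=0$. The entries of $C$ are explicit functions of $(y^0,x,\theta)$. With $C^+$ the Moore–Penrose inverse, the columns of $I-C^+C$ are moment functions bounded by one that span $\mathcal M_T$.

Two known cases provide a check. For $p=1$, the permutation moments of DHW solve (8), and (7) gives $Q^3-E(Q,1,3)=Q$, the number of their three-period conditions. For $Q=2$ and $T>p$, we get $E(2,p,T)=(T+1-p)2^p$, which is smaller than $2^T$ from $T=p+2$ onward.

#### 3.3.1 Example: three alternatives and two lags

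Let $Q=3$, $p=2$ and $T=5$. For $S=\{3,5\}$ we have $N(S)=\{1,2,3,4\}$. The test point is the cross product $v=\pi_3(\cdot,y)\times\pi_5(\cdot,y)$, and (8) reduces to

$$
\sum_{y_5}m(y)\,\pi_5(y_5,y)\,v_{y_5}=0\qquad\text{for each }(y_1,y_2,y_3,y_4).
$$

For $S=\{4,5\}$, the test point is $v=\pi_4(\cdot,y)\times\pi_5(\cdot,y)$, and the equations are

$$
\sum_{y_1,y_5}m(y)\,w(y)\,\frac{v_{y_1}v_{y_5}}{L_{2,y}(v)L_{3,y}(v)}=0\qquad\text{for each }(y_2,y_3,y_4).
$$

The six pairs $S$ contribute $9+4\cdot27+81=198$ equations. The singletons contribute $6+3\cdot9=33$, and the empty set contributes $3$. With $234$ equations in $243$ unknowns, there are at least nine linearly independent moment functions.

### 3.4 The number of periods required

With $\log$ denoting the natural logarithm, let

$$
\kappa(Q)=\begin{cases}
2 & \text{if } 3\le Q\le5,\\
3 & \text{if } 6\le Q\le15,\\
\lceil4\sqrt Q/\log Q\rceil & \text{if } Q\ge16.
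\end{cases}
$$

**Theorem 2.** *Let $p\ge2$ and $Q\ge3$.*

*(i) If $T\le p(Q-1)$ and Assumption 1 holds, then $\mathcal M_T=\{0\}$.*

*(ii) If $T\ge p(Q-1)+\kappa(Q)$, then $\mathcal M_T\ne\{0\}$ at every $(y^0,x,\theta)$.*

*(iii) If $p=2$ and $Q\in\{3,4\}$, then $T=p(Q-1)+1$ suffices. At every $(y^0,x,\theta)$, we have $\dim\mathcal M_5\ge9$ for $Q=3$, and $\dim\mathcal M_7\ge64$ for $Q=4$.*

The idea behind (i) is that a single history can be isolated by several different sets $S$. Comparing these sets shows that a valid function cannot depend on the last outcome.

**Proof of Theorem 2.** Parts (ii) and (iii) follow from Theorem 1(ii) and the counts in Appendix A.

We prove (i) by induction on $T$. For $T=1$, the function $F_\emptyset=\sum_q m(q)w(q)\eta_q$ vanishes only if $m=0$.

Let $2\le T\le p(Q-1)$, and let $m$ be valid. Fix $h=(y_1,\dots,y_{T-1})$, write $L_t=L_{t,h}$, and define the linear form

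$$
a(\eta)=\sum_{q=1}^Q m(h,q)\,\pi_T(q,h)\,\eta_q.
$$

Call $S\subseteq\{2,\dots,T\}$ a *cover* if $|S|\le Q-1$ and $N(S)=\{1,\dots,T-1\}$. For a cover, the sum in (6) runs over $y_T$ alone, and $F_{S,h}$ is a positive constant times $a/\prod_{t\ge2,\,t\notin S}L_t$. By Theorem 1, $a$ vanishes on $V_{S,h}$. Hence

$$
a\in\operatorname{span}\{L_t:t\in S\}\qquad\text{for every cover }S. \tag{9}
$$

Let $k=\lceil T/p\rceil\le Q-1$ and $s_i=T-(k-i)p$ for $i=1,\dots,k$. Then $1\le s_1\le p$ and $s_k=T$. For $j=0,\dots,k-1$, put

$$
S_j=\{s_1+1,\dots,s_j+1,\ s_{j+1},\dots,s_k\}\setminus\{1\}.
$$

Before period 1 is removed, the first element is at most $p+1$, consecutive elements differ by $p$ or $p-1$, and the last element is $T$. Since $N_1=\emptyset$, each $S_j$ is a cover.

The union $S_{j-1}\cup S_j$ has at most $k+1\le Q$ elements, so its forms are linearly independent. The expansions of $a$ that (9) gives for $S_{j-1}$ and for $S_j$ must therefore coincide. Thus all $k$ expansions coincide, and they involve only periods in $S_0\cap S_{k-1}$.

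The elements of $S_0$ are congruent to $T$ modulo $p$, while those of $S_{k-1}\setminus\{T\}$ are congruent to $T+1$. Because $p\ge2$, the intersection is $\{T\}$. So $a=\mu(h)L_T$ for some scalar $\mu(h)$, which means that $m(h,q)=\mu(h)$ for all $q$.

This holds for every $h$. Hence $\mu$ is a valid function of the first $T-1$ outcomes, and it is zero by the induction hypothesis. ∎

Table 1 shows the resulting panel lengths.

**Table 1.** Smallest $T$ at which moment conditions exist for generic covariates and parameters. The first row and the first column are from the earlier literature.

| | $Q=2$ | $Q=3$ | $Q=4$ | $Q=5$ | $Q=10$ |
|---|---|---|---|---|---|
| $p=1$ | 3 | 3 | 3 | 3 | 3 |
| $p=2$ | 4 | 5 | 7 | 9–10 | 19–21 |
| $p=3$ | 5 | 7–8 | 10–11 | 13–14 | 28–30 |
| $p=4$ | 6 | 9–10 | 13–14 | 17–18 | 37–39 |

## 4 Other models with a symmetric sufficient statistic

DHW apply their one-lag construction to models whose static version has a sufficient statistic that is symmetric over time. For finitely many outcomes, our existence results have the same scope.

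Suppose that outcome $q\in[Q]$ has probability $g(q,z_t,\alpha)>0$, where $z_t$ is an index depending on $p$ lags and $\alpha$ lies in an arbitrary set. Suppose also that, for every pair of index values, the two-period static model has a symmetric sufficient statistic for $\alpha$. Fix an index value $z^*$. The histories $(q,1)$ and $(1,q)$ have the same statistic, so

$$
\pi(q,z)=\frac{g(q,z,\alpha)\,g(1,z^*,\alpha)}{g(1,z,\alpha)\,g(q,z^*,\alpha)}
$$

does not depend on $\alpha$. As a function of $q$, the probability $g(q,z,\alpha)$ is therefore proportional to $\pi(q,z)\eta_q$, with $\eta_q=g(q,z^*,\alpha)$. This is model (1) with a possibly restricted set of fixed effects, so Theorem 1(ii) and Theorem 2(ii)–(iii) apply.

## 5 Identification

We now consider specification (3) with $\beta_0\ne0$. We impose the normalizations $\gamma^{(k)}_{1r}=\gamma^{(k)}_{q1}=0$, and let $\Theta$ be the Euclidean space of normalized parameters.

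It is convenient to absorb the covariates and the initial condition into one array. For $u\in\mathbb R^{T\times Q}$, let $\mathcal N_T(u,\gamma)$ be the space of valid functions for the index

$$
u_{tq}+\sum_{k=1}^{\min(p,t-1)}\gamma^{(k)}_{q,y_{t-k}}.
$$

Write $x\beta$ for the array $(x_{t,q}'\beta)$, and let $\lambda_{tq}(\gamma,y^0)=\sum_{k=t}^p\gamma^{(k)}_{q,y_{t-k}}$. Then

$$
\mathcal M_T(y^0,x,\theta)=\mathcal N_T\big(x\beta+\lambda(\gamma,y^0),\gamma\big). \tag{10}
$$

Let $T^*$ be the smallest $T$ for which $\mathcal N_T(u,\gamma)\ne\{0\}$ at every $(u,\gamma)$. For $T<T^*$, the generic rank property gives $\mathcal M_T=\{0\}$ at almost every $(x,\gamma)$. For $p\ge2$ and $Q\ge3$, Lemma 1 and Theorem 2 give

$$
p(Q-1)+1\le T^*\le p(Q-1)+\kappa(Q).
$$

The next two results show that $T^*$ is also the threshold for point identification when the covariates have generic finite support. The first perturbs the distribution of the fixed effects, in the spirit of Chamberlain (2010).

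**Proposition 1.** *Suppose that $X$ has finite support, and that $\mathcal M_T(y^0,x,\theta_0)=\{0\}$ on the support of $(Y^0,X)$. Suppose also that $(A_q-A_1)_{q\ge2}$ has a density given $(Y^0,X)$. Then every $\theta$ in a neighborhood of $\theta_0$ is observationally equivalent to $\theta_0$.*

**Proof of Proposition 1.** Fix a support point. Let $H$ be the conditional distribution of $A$, and let $f_\theta(\alpha)$ be the vector of history probabilities. Define

$$
\Sigma_\theta=\int f_\theta f_\theta'\,dH.
$$

For $m\ne0$, the analytic function $m'f_{\theta_0}$ is nonzero almost everywhere. So $\Sigma_\theta$ is positive definite at and near $\theta_0$. Put

$$
b_\theta=\Sigma_\theta^{-1}\int(f_{\theta_0}-f_\theta)\,dH,\qquad dH_\theta=(1+f_\theta'b_\theta)\,dH.
$$

Since $b_\theta\to0$ as $\theta\to\theta_0$ and $\|f_\theta\|\le1$, the measure $H_\theta$ is nonnegative near $\theta_0$. By construction, $\int f_\theta\,dH_\theta=\int f_{\theta_0}\,dH$. Summing the entries shows that $H_\theta$ has mass one. Intersecting the finitely many neighborhoods gives the result. ∎

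At $T=T^*$ the situation reverses. The moment conditions are informative about every slope and every lag coefficient.

**Proposition 2.** *Let $T\ge T^*$. For almost every $\gamma_0$ and every $\beta_0\ne0$, the following statements hold.*

*(i) For each $\theta\in\Theta\setminus\{\theta_0\}$, there is an initial condition $y^0$ such that*

$$
\mathcal M_T(y^0,x,\theta)\not\subseteq\mathcal M_T(y^0,x,\theta_0)\qquad\text{for almost every }x.
$$

*(ii) Let $X$ take $J>\dim\Theta$ values $x^1,\dots,x^J$, with every pair $(y^0,x^j)$ having positive probability. Let $\mathcal P$ be the convex set of arrays $\big(P(Y=\cdot\mid y^0,x^j)\big)_{y^0,j}$ that $\theta_0$ generates as the conditional distributions of $A$ vary. For almost every $(x^1,\dots,x^J)$ and almost every array in $\mathcal P$, the true value $\theta_0$ is the only point of $\Theta$ that satisfies all the moment conditions.*

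In (ii), the measure on $\mathcal P$ is Lebesgue measure on its affine hull. The proof is in Appendix B.

## 6 Conclusion

We have characterized the valid moment functions of the dynamic multinomial logit model for every lag order. The first-order model turns out to be exceptional. With several lags, the required panel length is the lag order times the number of free fixed effects, plus a term that is bounded uniformly in the lag order.

Three questions are left open. We determine the minimal length exactly only in the two cases of Theorem 2(iii), and otherwise within the stated range. Our moment functions solve an explicit linear system, but we have no product formula like that of DHW. Finally, our identification result is generic, and it would be useful to have conditions that cover every distribution of the fixed effects.

## Appendix A: Proof of Theorem 2(ii) and (iii)

Describe $S=\{s_1<\dots<s_k\}$ by its gaps $g_1=s_1-1$ and $g_i=s_i-s_{i-1}$ for $i\ge2$, and its tail $g_0=T-s_k$. Then $g_0\ge0$, the gaps are positive, and

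$$
g_0+\sum_{i=1}^kg_i=T-1,\qquad |N(S)|=\sum_{i=1}^k\min(g_i,p). \tag{11}
$$

### A.1 Part (ii)

Put $n=Q-1$ and $j=\kappa(Q)-1\ge1$. It suffices to show that $E(Q,p,T)<Q^T$ at $T=pn+1+j$. Note that $T\ge2Q$.

**Step 1: Sets with $|S|\le Q-2$.** Since $p\ge2$, we have $e(S)=0$ only if all gaps equal one. We have $e(S)=1$ only if exactly one gap exceeds one. Thus at most $1+k(T-2)\le(Q-2)T$ sets of size $k\le Q-2$ contribute to (7), and each contributes at most $Q^{k+1}$.

Summing over $k$ and dividing by $Q^T$ bounds their share by

$$
\frac{Q-2}{Q-1}\,T\,Q^{Q-T}\le\frac{Q-2}{Q-1}\,2Q^{1-Q}. \tag{12}
$$

The right side equals $1/9$ for $Q=3$ and $1/48$ for $Q=4$. It is below $0.004$ for $Q\ge5$.

**Step 2: Sets with $|S|=n$.** Let $d_i=g_i-p$ and $d_i^+=\max(d_i,0)$. By (11),

$$
g_0+\sum_{i=1}^nd_i=j,\qquad T-|N(S)|=1+g_0+\sum_{i=1}^nd_i^+.
$$

Letting each $d_i$ range over all integers can only increase the sum. Hence the share $\sum_{|S|=n}Q^{|N(S)|-T}$ is at most the coefficient $\rho_j$ of $s^j$ in the Laurent series

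$$
\Phi(s)=\frac1Q\sum_{g\ge0}\Big(\frac sQ\Big)^g\Big(\sum_{d\in\mathbb Z}Q^{-d^+}s^d\Big)^n
=\frac{(ns)^n}{(Q-s)^Q(s-1)^n},\qquad 1<|s|<Q.
$$

This bound does not involve $p$.

**Step 3: The case $Q\le15$.** Here $j\le n-1$. The only pole of $s^{-j-1}\Phi(s)$ in $|s|<Q$ is then $s=1$. Expanding around that point and taking the residue gives

$$
\rho_j=\sum_{i=j}^{n-1}\binom{n-1-j}{i-j}\binom{n+i}{i}\,n^{-i-1}.
$$

For $Q=3,4,5$, we obtain $\rho_1=3/4$, $22/27$ and $235/256$. For the remaining values, the sum rounded up is:

| $Q$ | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\rho_2$ | 0.39 | 0.42 | 0.46 | 0.50 | 0.56 | 0.62 | 0.69 | 0.77 | 0.87 | 0.98 |

In every case, adding (12) leaves a total below one.

**Step 4: The case $Q\ge16$.** The coefficients of $\Phi$ are nonnegative, so $\rho_j\le s^{-j}\Phi(s)$ for $1<s<Q$. At $s=\sqrt Q$,

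$$
\rho_j\le\frac{Q^{-(j+1)/2}}{\sqrt Q-1}\left(\frac{\sqrt Q+1}{\sqrt Q-1}\right)^{Q-1}
\le\frac{Q^{-(j+1)/2}\,e^{2\sqrt Q}}{\sqrt Q-1}.
$$

The last step uses $\log\frac{1+a}{1-a}\le\frac{2a}{1-a^2}$ with $a=Q^{-1/2}$. Since $j+1\ge4\sqrt Q/\log Q$, we get $\rho_j\le1/(\sqrt Q-1)\le1/3$. Together with (12), this proves (ii).

### A.2 Part (iii)

For $p=2$, the number $e(S)$ counts the gaps that exceed one. By (11), there are $\binom ki\binom{T-1-k}{i}$ sets with $|S|=k$ and $e(S)=i$. Grouping the terms of (7) by $k$ gives

$$
E(3,2,5)=3+(6+27)+(9+108+81)=3^5-9,
$$

$$
E(4,2,7)=4+(12+80)+(32+512)+(64+2304+9216+4096)=4^7-64.\qquad∎
$$

## Appendix B: Proof of Proposition 2

### B.1 An auxiliary result

Write $\mathcal N=\mathcal N_{T^*}$. For $B\subseteq[Q]$, let $\mathcal N^B$ consist of the elements of $\mathcal N$ that vanish unless $y_1\in B$. Let $d(B)$ be the minimum of $\dim\mathcal N^B(u,\gamma)$ over $(u,\gamma)$.

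Any $\gamma$ can be normalized without changing the probabilities, by adjusting $u$. So this minimum is the same with and without the normalization. Relabeling the alternatives then shows that $d(B)$ depends only on $|B|$.

Call $(u,\gamma)$ *regular* if $\dim\mathcal N^B(u,\gamma)=d(B)$ for every $B$. Almost every point is regular. For $\delta\in\mathbb R^Q$, define $(D_\delta m)(y)=e^{\delta_{y_1}}m(y)$.

**Lemma 3.** *If $(u,\gamma)$ is regular and $D_\delta\mathcal N(u,\gamma)=\mathcal N(u,\gamma)$, then $\delta$ is a constant vector.*

**Proof of Lemma 3.** Let $b$ be the smallest size of a set with $d(B)>0$. If $b=1$, then at every parameter point there is a nonzero valid $m$ supported on $y_1=1$. The function $m(1,\cdot)$ is valid for periods $2,\dots,T^*$, whose index array is arbitrary. This contradicts the minimality of $T^*$, so $b\ge2$.

Suppose that $\delta$ is not constant. Choose a set $B$ of size $b$ on which $\delta$ is not constant, and a nonzero $m\in\mathcal N^B(u,\gamma)$. The space $\mathcal N(u,\gamma)$ is invariant under every polynomial in $D_\delta$. It therefore contains $\mathbf 1\{\delta_{y_1}=a\}\,m(y)$ for each value $a$.

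Each of these functions belongs to $\mathcal N^{B'}$ for a proper subset $B'$ of $B$. By regularity and the choice of $b$, each is zero. Their sum is $m$, a contradiction. ∎

### B.2 Part (i)

By Fubini's theorem, almost every $\gamma_0$ has the property that $(u,\gamma_0)$ is regular for almost every $u$. Fix such a $\gamma_0$.

If $\mathcal M_T(y^0,x,\theta)\subseteq\mathcal M_T(y^0,x,\theta_0)$, then the same inclusion holds for functions of the first $T^*$ outcomes. We may therefore take $T=T^*$. By the generic rank property, for each $y^0$ the inclusion holds either for almost every $x$ or for almost none.

Suppose that it holds for almost every $x$ and every $y^0$. At a regular point, the space for $\theta_0$ has the smallest possible dimension. Hence

$$
\mathcal M_T(y^0,x,\theta)=\mathcal M_T(y^0,x,\theta_0)\qquad\text{for all }y^0\text{ and almost every }x. \tag{13}
$$

We show that $\theta=\theta_0$. Both steps use the fact that adding $\delta$ to the first-period index multiplies $f(y\mid\alpha)$ by $e^{\delta_{y_1}}$ and by a factor that does not depend on $y$. It therefore replaces $\mathcal N$ by $D_{-\delta}\mathcal N$.

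**Step 1: The slopes.** Compare (13) at two covariate paths that differ only in the first period, by $\Delta=(\Delta_1,\dots,\Delta_Q)$. For almost every such pair, $\mathcal M_T(y^0,x,\theta_0)$ is invariant under $D_\delta$ with $\delta_q=\Delta_q'(\beta-\beta_0)$. By Lemma 3, this vector is constant for almost every $\Delta$. Thus $\beta=\beta_0$.

**Step 2: The lag coefficients.** Since $\beta_0\ne0$, the map $x\mapsto x\beta_0$ is onto. By (10), (13) and the linearity of $\lambda$ in $\gamma$,

$$
\mathcal N(u,\gamma)=\mathcal N\big(u+\lambda(\gamma_0-\gamma,y^0),\gamma_0\big)\qquad\text{for all }y^0\text{ and almost every }u. \tag{14}
$$

Suppose that $\gamma\ne\gamma_0$. Let $k$ be the largest lag at which they differ, and choose $r$ such that the vector $\delta_q=(\gamma_0-\gamma)^{(k)}_{qr}$ is nonzero.

For $y^0=(1,\dots,1)$, the shift in (14) is zero by the normalization. Now change $y_{1-k}$ to $r$. The shift becomes $\delta$ in period 1. It remains zero in later periods, because there $y_{1-k}$ enters only through lags larger than $k$.

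The left side of (14) does not depend on $y^0$, so $D_\delta$ preserves $\mathcal N(u,\gamma_0)$ for almost every $u$. By Lemma 3, $\delta$ is constant. The normalization gives $\delta_1=0$, so $\delta=0$, a contradiction.

### B.3 Part (ii)

We use a dimension count of the kind in Sontag (2002). The sets below are first-order definable, with real constants, from addition, multiplication, order and the exponential function. Such sets form an o-minimal structure (Wilkie, 1996). Their dimension has the following properties (van den Dries, 1998, Chapters 3 and 4):

- Projections do not increase dimension, and a finite union has the largest dimension of its parts.
- In a definable family, the set over which the fibers have a given dimension is definable. The dimension of the family over that set is the sum of the dimensions of the base and the fiber.
- A definable subset of $\mathbb R^d$ is Lebesgue null if and only if its dimension is less than $d$.

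Restrict $x$ to the full-measure set on which each $\dim\mathcal M_T(y^0,x,\theta_0)$ takes its almost-everywhere value. Let $\Omega$ be the set of pairs $(x,(P_{y^0})_{y^0})$ in which each $P_{y^0}$ lies in the affine hull of the vectors $f(\cdot\mid y^0,x,\theta_0,\alpha)$. The fibers of $\Omega$ over $x$ are affine spaces of a common dimension $h$.

For $\theta\ne\theta_0$, let $Z_\theta\subseteq\Omega$ be the set on which $P_{y^0}$ is orthogonal to $\mathcal M_T(y^0,x,\theta)$ for all $y^0$. By part (i), its fiber has dimension below $h$ for almost every $x$. Therefore $\dim Z_\theta\le\dim\Omega-1$.

The configurations at which some false parameter satisfies the moment conditions form the set $Z=\bigcup_{\theta\ne\theta_0}(Z_\theta)^J$. It satisfies

$$
\dim Z\le\dim\Theta+J(\dim\Omega-1)<J\dim\Omega.
$$

Hence, for almost every $(x^1,\dots,x^J)$, the fiber of $Z$ has dimension below $Jh$. It is then a null subset of the corresponding fiber of $\Omega^J$, which is the affine hull of $\mathcal P$. ∎
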